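# A Short Convergence Proof for a Viscosity Method for an Equilibrium Problem and a Nonexpansive Semigroup in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Buong and Duong that their viscosity method converges strongly to a common solution, assumed to exist, of a monotone equilibrium problem and the fixed point problem for a nonexpansive semigroup in a Hilbert space. The proof uses one inequality, one weak limit, and one induction. It needs no preliminary boundedness or asymptotic regularity of the iterates, and no auxiliary lemma on sequences. All the original hypotheses are covered, and the two conditions on differences of consecutive parameters are not used.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C_1,C_2\subset H$ are nonempty closed convex sets, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. The map $f:H\to H$ is a contraction with constant $a\in[0,1)$.

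A *nonexpansive semigroup* on $C_2$ is a family of maps $T(s):C_2\to C_2$, $s>0$, such that, for all $x,y\in C_2$ and $s,t>0$,

1. $\|T(s)x-T(s)y\|\le\|x-y\|$,
2. $T(s+t)=T(s)T(t)$,
3. $s\mapsto T(s)x$ is continuous on $(0,\infty)$.

The usual convention $T(0)=I$ will play no role. We write $\mathcal F$ for the set of common fixed points of the family.

For a bifunction $G:C_1\times C_1\to\mathbb R$, put
$$\mathrm{EP}(G)=\{u\in C_1: G(u,v)\ge0\ \text{for all } v\in C_1\}.$$
The assumptions on $G$ are that, for all $u,v,z\in C_1$,

- (A1) $G(u,u)=0$,
- (A2) $G(u,v)+G(v,u)\le0$,
- (A3) $G(u,\cdot)$ is convex and weakly lower semicontinuous,
- (A4) $\limsup_{t\downarrow0}G((1-t)u+tz,v)\le G(u,v)$.

The problem is to approximate a point of
$$S=\mathrm{EP}(G)\cap\mathcal F. \tag{1.1}$$

Viscosity approximation was introduced by Moudafi [1] for a single nonexpansive map. Chen and Song [2] and Plubtieng and Punpaeng [3] applied it to the means of a semigroup. S. Takahashi and W. Takahashi [4] coupled it with an equilibrium problem, and Ceng and Wong [5] treated (1.1) for $C_1=C_2$ and a uniformly asymptotically regular semigroup.

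For the general problem, Buong and Duong [6] start from any $x_1\in H$ and iterate
$$
\begin{gathered}
u_k\in C_1,\qquad G(u_k,v)+\frac1{r_k}\langle u_k-x_k,v-u_k\rangle\ge0\quad\forall v\in C_1,\\
y_k=\frac1{s_k}\int_0^{s_k}T(t)P_{C_2}u_k\,dt,\\
x_{k+1}=\mu_kf(u_k)+\beta_kx_k+\gamma_ky_k .
\end{gathered}\tag{1.2}
$$
Here and below $r_k,s_k>0$ and $\mu_k,\beta_k,\gamma_k\in(0,1)$, with $\mu_k+\beta_k+\gamma_k=1$. Their main result is the following.

**Theorem 1.1** ([6, Theorem 2.9]). *Suppose that $G$ satisfies (A1)–(A4), that $\{T(s)\}$ is a nonexpansive semigroup on $C_2$, that $S\ne\emptyset$, and that*
$$
\begin{gathered}
\mu_k\to0,\qquad \sum_k\mu_k=\infty,\qquad 0<\liminf\beta_k\le\limsup\beta_k<1,\\
s_k\to\infty,\qquad \sup_k|s_{k+1}-s_k|<\infty,\qquad \liminf r_k>0,\qquad r_{k+1}-r_k\to0 .
\end{gathered}\tag{1.3}
$$
*Then the sequences $\{x_k\}$ and $\{u_k\}$ in (1.2) converge strongly to the point $p=P_Sf(p)$.*

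The proof in [6] first bounds the iterates. It then compares consecutive resolvents and consecutive means, and obtains $x_{k+1}-x_k\to0$ from Suzuki's lemma [7]. Weak cluster points are identified by the Shimizu–Takahashi lemma [8] and the demiclosedness principle. Xu's lemma [9] finishes the argument.

The simplest alternative known to us is Maingé's method [10], which examines the steps at which the distance to $p$ fails to decrease. Saejung and Yotkaew [11] put it in the form of a lemma on real sequences. Aoyama and Kohsaka [12] and Aoyama and Toyoda [13] developed general theorems for sequences of mappings, and [14] contains a recent finite-dimensional variant. This method already avoids conditions on differences of parameters. It still proceeds in stages: one bounds the whole sequence, estimates the residuals, and applies a lemma on sequences or a case distinction that contains Xu's lemma. For (1.2), one must also identify the weak cluster points.

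We keep Maingé's idea of examining only the unfavourable steps, but make two changes. We call a step unfavourable when $\|x_k-p\|^2$ fails to *contract by the factor* $1-(1-a)\mu_k$, and we measure the residuals from the *new* point $x_{k+1}$. At the unfavourable steps, the single inequality (2.7) then bounds the iterates, makes the residuals vanish, and gives a contradiction unless the iterates approach $p$. The other steps need no analysis.

The remaining ingredients are classical, and we prove them in the form needed. Lemma 2.1 is Minty's argument [15], in the bifunction setting of [16]. Lemma 2.2 is the averaging argument of nonlinear ergodic theory [17, 18]; applied directly at the weak limit, it replaces both [8] and demiclosedness. The closing induction is a simple form of the one in proofs of Xu's lemma (compare [19, Lemma 2.6]).

In place of (1.3), we assume only
$$
\sum_k\mu_k=\infty,\qquad \frac{\mu_k}{\beta_k}\to0,\qquad \frac{\mu_k}{\gamma_k}\to0,\qquad s_k\to\infty,\qquad \liminf r_k>0. \tag{1.4}
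$$
Under (1.3), we have $\mu_k\to0$, $\liminf\beta_k>0$, and $\liminf\gamma_k=1-\limsup\beta_k>0$. Thus (1.3) implies (1.4), and Theorem 2.3 below contains Theorem 1.1.

## 2. Main Results

The convergence proof takes only the following textbook facts for granted. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. A contraction of $H$ has a unique fixed point. The projection $P_C$ is nonexpansive, and $z\in C$ equals $P_Cx$ exactly when $\langle x-z,v-z\rangle\le0$ for all $v\in C$.

**Lemma 2.1.** *Let $G$ satisfy (A1)–(A4). A point $z\in C_1$ belongs to $\mathrm{EP}(G)$ if and only if $G(v,z)\le0$ for all $v\in C_1$.*

*Proof.* Necessity follows from (A2). For sufficiency, take $v\in C_1$ and put $v_t=(1-t)z+tv$ for $0<t<1$. By (A1) and (A3),
$$0=G(v_t,v_t)\le(1-t)G(v_t,z)+tG(v_t,v)\le tG(v_t,v).$$
Hence $G(v_t,v)\ge0$, and (A4) gives $G(z,v)\ge0$. ∎

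If $p\in\mathcal F$ and $x\in C_2$, then $\|T(t)x-p\|\le\|x-p\|$. The orbit of $x$ is therefore bounded and continuous. Its means exist, lie in the closed convex set $C_2$, and are within distance $\|x-p\|$ of $p$.

**Lemma 2.2.** *Let $p\in\mathcal F$, $x,z\in C_2$, and $h,s>0$. Put $w=T(h)z$ and $y=\frac1s\int_0^sT(t)x\,dt$. Then*
$$\|w-z\|^2\le2\langle y-z,w-z\rangle+\frac hs\big(\|x-p\|+\|p-w\|\big)^2. \tag{2.1}$$

*Proof.* Let $g(t)=\|T(t)x-w\|^2$, so that $0\le g\le(\|x-p\|+\|p-w\|)^2$. Since $T(h)$ is nonexpansive,
$$g(t+h)\le\|T(t)x-z\|^2=g(t)+2\langle T(t)x-z,w-z\rangle-\|w-z\|^2 .$$
Average over $t\in(0,s)$ and use
$$\int_0^s\big(g(t)-g(t+h)\big)\,dt=\int_0^hg-\int_s^{s+h}g\le h\sup g. \qquad ∎$$

We can now prove the theorem. The classical fact that each $u_k$ exists and is unique is reproved afterwards, in Proposition 2.4.

**Theorem 2.3.** *Suppose that $G$ satisfies (A1)–(A4) on $C_1$, that $\{T(s)\}$ is a nonexpansive semigroup on $C_2$, that $S\ne\emptyset$, and that $f$ is a contraction of $H$. Under (1.4), the sequences $\{x_k\}$ and $\{u_k\}$ in (1.2) converge strongly to the unique point $p$ with $p=P_Sf(p)$.*

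*Proof.* The set $\mathrm{EP}(G)$ is closed and convex by Lemma 2.1 and (A3). A point $z\in C_2$ lies in $\mathcal F$ exactly when $\|T(h)x-z\|\le\|x-z\|$ for all $x\in C_2$ and $h>0$ (for the converse, take $x=z$). After squaring, these conditions are affine in $z$, so $\mathcal F$ is closed and convex too. The contraction $P_Sf$ therefore has a unique fixed point $p\in S$, and $q=f(p)-p$ satisfies
$$\langle q,z-p\rangle\le0\qquad\forall z\in S. \tag{2.2}$$
Put $d_k=\|x_k-p\|^2$ and $\alpha_k=(1-a)\mu_k$.

*Step 1: the inequality.* By (1.2) and (A2),
$$G(v,u_k)\le\frac1{r_k}\langle u_k-x_k,v-u_k\rangle\qquad\forall v\in C_1. \tag{2.3}$$
Take $v=p$. As $G(p,u_k)\ge0$, we get
$$0\le2\langle u_k-x_k,p-u_k\rangle=d_k-\|u_k-p\|^2-\|u_k-x_k\|^2,$$
and so
$$\|y_k-p\|^2\le\|P_{C_2}u_k-p\|^2\le\|u_k-p\|^2\le d_k-\|u_k-x_k\|^2. \tag{2.4}$$
Consequently,
$$
\begin{aligned}
2\langle f(u_k)-f(p),x_{k+1}-p\rangle&\le a(d_k+d_{k+1}),\\
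2\langle x_k-p,x_{k+1}-p\rangle&=d_k+d_{k+1}-\|x_k-x_{k+1}\|^2,\\
2\langle y_k-p,x_{k+1}-p\rangle&\le d_k+d_{k+1}-\|u_k-x_k\|^2-\|y_k-x_{k+1}\|^2 .
\end{aligned}\tag{2.5}
$$
Now take the inner product of
$$x_{k+1}-p=\mu_kq+\mu_k\big(f(u_k)-f(p)\big)+\beta_k(x_k-p)+\gamma_k(y_k-p) \tag{2.6}$$
with $2(x_{k+1}-p)$. Using (2.5) and $a\mu_k+\beta_k+\gamma_k=1-\alpha_k$, we obtain
$$\big[d_{k+1}-(1-\alpha_k)d_k\big]+\alpha_kd_{k+1}+R_k\le2\mu_k\langle q,x_{k+1}-p\rangle, \tag{2.7}$$
where
$$R_k=\beta_k\|x_k-x_{k+1}\|^2+\gamma_k\|u_k-x_k\|^2+\gamma_k\|y_k-x_{k+1}\|^2 .$$

*Step 2: the weak limit.* Fix $\varepsilon>0$. We claim that
$$d_{k+1}\le\max\{\varepsilon,(1-\alpha_k)d_k\}\qquad\text{for all large }k. \tag{2.8}$$
Suppose that this inequality fails for all $k$ in an infinite set $J$. For $k\in J$, we have $d_{k+1}>\varepsilon$ and the bracket in (2.7) is positive. Hence
$$(1-a)\|x_{k+1}-p\|^2+\frac{R_k}{\mu_k}\le2\langle q,x_{k+1}-p\rangle\qquad(k\in J). \tag{2.9}$$
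By Cauchy–Schwarz, (2.9) gives $\|x_{k+1}-p\|\le2\|q\|/(1-a)$, and then $R_k\le4\|q\|^2\mu_k/(1-a)$. Since $\mu_k/\beta_k\to0$ and $\mu_k/\gamma_k\to0$, the differences $x_k-x_{k+1}$, $u_k-x_k$, and $y_k-x_{k+1}$ tend to $0$ along $J$.

After passing to an infinite subset of $J$, we may assume that $x_{k+1}$, $u_k$, and $y_k$ are bounded and converge weakly along $J$ to the same point $z$. As $u_k\in C_1$ and $y_k\in C_2$, we have $z\in C_1\cap C_2$. Let $k\to\infty$ in $J$.

- The right side of (2.3) tends to $0$, because $\liminf r_k>0$. By (A3), $G(v,z)\le0$ for all $v\in C_1$. Lemma 2.1 gives $z\in\mathrm{EP}(G)$.
- Fix $h>0$ and apply (2.1) with $x=P_{C_2}u_k$, $s=s_k$, and $y=y_k$. Its right side tends to $0$, because $y_k\rightharpoonup z$, $s_k\to\infty$, and $\|P_{C_2}u_k-p\|\le\|u_k-p\|$ is bounded. Thus $T(h)z=z$ for every $h>0$.

So $z\in S$. But then (2.9) and (2.2) give
$$0<(1-a)\varepsilon\le2\langle q,z-p\rangle\le0,$$
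a contradiction. This proves (2.8).

*Step 3: the induction.* If (2.8) holds for $k\ge N$, then by induction
$$d_{k+1}\le\max\Big\{\varepsilon,\ d_N\prod_{j=N}^k(1-\alpha_j)\Big\}\qquad(k\ge N).$$
The product tends to $0$, since $\sum_j\alpha_j=\infty$. Hence $\limsup d_k\le\varepsilon$ for every $\varepsilon>0$, that is, $x_k\to p$. By (2.4), also $u_k\to p$. ∎

**Remarks.** (a) The solvability of the first line of (1.2) goes back to Blum and Oettli [16] (see also [20]) and is quoted without proof in [6]. So that no lemma of [6] on $G$ has to be assumed, we include a version of the standard finite intersection argument.

**Proposition 2.4.** *If $G$ satisfies (A1)–(A4), $x\in H$, and $r>0$, then exactly one $u\in C_1$ satisfies*
$$B(u,v):=rG(u,v)+\langle u-x,v-u\rangle\ge0\qquad\forall v\in C_1 .$$

*Proof.* The bifunction $B$ satisfies (A1)–(A4), and $B(u,v)+B(v,u)\le-\|u-v\|^2$. This inequality gives uniqueness.

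Put $\Phi(v,u)=B(v,u)+\frac12\|u-v\|^2$, so that $\Phi(u,v)+\Phi(v,u)\le0$. Each set $K_v=\{u\in C_1:\Phi(v,u)\le0\}$ is closed and convex. It is bounded, because the lower semicontinuous convex function $B(v,\cdot)$ has a continuous affine minorant. So $K_v$ is weakly compact.

Given $v_1,\dots,v_n\in C_1$, let $A_{ij}=\Phi(v_i,v_j)$. Von Neumann's minimax theorem for matrices [21] is the equality in
$$\min_\lambda\max_\nu\nu^{\mathsf T}A\lambda=\max_\nu\min_\lambda\nu^{\mathsf T}A\lambda\le\max_\nu\nu^{\mathsf T}A\nu\le0,$$
where $\lambda$ and $\nu$ range over probability vectors. For a minimizing $\lambda$, convexity of $\Phi(v_i,\cdot)$ shows that $\sum_j\lambda_jv_j\in K_{v_i}$ for every $i$.

By compactness, some $u$ lies in every $K_v$. Then $B(v,u)\le0$ for all $v\in C_1$, and Lemma 2.1, applied to $B$, completes the proof. ∎

(b) Condition (1.4) is strictly weaker than (1.3). For example, it allows $\mu_k=1/(k+3)$, $\beta_k=1/\sqrt{k+3}$, $\gamma_k=1-\mu_k-\beta_k$, $r_k=2+(-1)^k$, and $s_k=k^2$.

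(c) The same proof gives the result for a single map, [6, Corollary 2.10]. This case needs one extra line, since the constant family $T(s)=T$ is a semigroup only if $T^2=T$.

**Corollary 2.5.** *Let $C_1=C_2=C$, let $G$ satisfy (A1)–(A4), and let $T:C\to C$ be nonexpansive with fixed point set $F(T)$. Suppose that $S=\mathrm{EP}(G)\cap F(T)\ne\emptyset$. Use $y_k=Tu_k$ in (1.2), and assume (1.4) without the condition on $s_k$. Then $\{x_k\}$ and $\{u_k\}$ converge strongly to $p=P_Sf(p)$.*

*Proof.* Repeat the proof of Theorem 2.3 with $T$ in place of $T(h)$. Instead of (2.1), use $\|y_k-Tz\|\le\|u_k-z\|$, which expands to
$$\|Tz-z\|^2\le2\langle y_k-z,Tz-z\rangle+\|u_k-z\|^2-\|y_k-z\|^2 .$$
Along $J$, the right side tends to $0$, since $y_k\rightharpoonup z$ and $u_k-y_k\to0$. ∎

(d) Taking $G=0$ and $r_k=1$ recovers [6, Corollary 2.11].

**Corollary 2.6.** *Let $\{T(s)\}$ be a nonexpansive semigroup on $C=C_1=C_2$ with $\mathcal F\ne\emptyset$. Use $u_k=P_Cx_k$ in (1.2), and assume (1.4) without the condition on $r_k$. Then $\{x_k\}$ and $\{u_k\}$ converge strongly to $p=P_{\mathcal F}f(p)$.*

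*Proof.* For $G=0$, we have $\mathrm{EP}(G)=C$, and the first line of (1.2) characterizes $P_Cx_k$. Apply Theorem 2.3. ∎
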